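\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\tO}{\widetilde O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A randomized Newton iteration of arithmetic cost $\tO(Nm^2+m^3)$ for M/G/1-type and GI/M/1-type Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an M/G/1-type or GI/M/1-type Markov chain with $m\times m$ blocks $A_0,\dots,A_N$. The standard methods for its matrix $G$ or $R$ spend order $Nm^3$ operations or more on each step. We give a randomized Newton iteration whose \emph{total} cost in exact arithmetic is $\tO(Nm^2+m^3)$. For any drift it returns, with probability at least $1-\varepsilon$, an $\varepsilon$-approximation to the matrix $G$ or $R$ of the blocks $(1-\tau)A_v$. Here $\tO$ hides a power of $\log(mN/(\tau\varepsilon))$. For the undiscounted $G$, the logarithm of a condition number or of a first passage horizon enters as well. If $A_0$ has rank $r$ and is given in factored form, the cost is $\tO((N+r)m^2)$. For $r=O(N)$ this is nearly linear in the input size, and optimal up to logarithmic factors. In general the remaining work consists of polylogarithmically many constant and polynomial matrix products, and approximating products of these formats reduces in turn to computing $G$. The main step is to build a sparse approximation of the Fr\'echet derivative without forming the derivative.

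\vspace{2mm}\noindent\textbf{Keywords}: Markov chains, Newton-Shamanskii iteration, Minimal nonnegative solution, Sparsification, Arithmetic complexity.
\end{abstract}

\section{Introduction}

We begin with notation. Inequalities $\le$ between real matrices are entrywise, $\preceq$ is the semidefinite order, $|B|$ is the matrix of moduli, and $e=(1,\dots,1)^T$. The norm $\|\cdot\|$ is the maximum row sum norm and $\|\cdot\|_2$ is the Euclidean or spectral norm. We put $\He L=(L+L^*)/2$, and $\|x\|_U^2=x^*Ux$ for positive definite $U$. For a vector $a\ge0$ we write $\|x\|_a^2=\sum_ia_i|x_i|^2$ and $\var_a(x)=\min_{c\in\mathbb C}\|x-ce\|_a^2$.

Let $N\ge1$, let $A_0,\dots,A_N$ be nonnegative $m\times m$ matrices, put $A(z)=\sum_vA_vz^v$, and assume $A(1)e\le e$. Away from its boundary, an M/G/1-type Markov chain (MC) changes its level by $v-1$ according to the block $A_v$. A GI/M/1-type MC changes it by $1-v$. The analysis of these chains rests on the minimal nonnegative solutions of
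\begin{equation}\label{GR}
G=\sum_{v=0}^NA_vG^v,\qquad R=\sum_{v=0}^NR^vA_v ,
\end{equation}
see \cite{Neuts,BLM}. If $A(1)$ is irreducible and stochastic with stationary vector $p$, the drift is $\rho=p^T\sum_vvA_ve$, and $\rho=1$ is the null recurrent case.

The known algorithms include functional iterations \cite{Neuts,BLM2}, cyclic reduction and related doubling methods \cite{BM,HMRS}, and Newton's iteration \cite{Lat}. P\'erez, Telek and Van Houdt \cite{PTV} reduced the cost of a Newton step to $O(Nm^4)$, and to $O(Nr^3+Nm^2r^2+m^3r)$ when $A_0$ has rank $r$. Guo \cite{Guo} proposed the Newton-Shamanskii iteration, which reuses one derivative for several corrections, and proved its monotone convergence. For $N=2$, a polynomial bound on the total number of arithmetic operations is proved in \cite{EWY}. For general blocks, each of these methods uses at least of the order of $N$ matrix products or inversions in a single step. The cost is then at least of order $Nm^3$, although the input has only $(N+1)m^2$ entries.

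In this paper the factor $N$ is separated from the cubic term. Let $0<\tau,\varepsilon\le1/2$, and let $G_\tau$ and $R_\tau$ be the minimal nonnegative solutions of \eqref{GR} with $(1-\tau)A_v$ in place of $A_v$. Put
\[
K=2mN/(\tau\varepsilon),
\]
and let $\tO$ hide a fixed power of $\log K$. Let $r=m$, or let $A_0$ have rank $r\geq1$ and be given as a product $\widehat A_0\Gamma$ of real $m\times r$ and $r\times m$ matrices. Let $\omega=3$, or let $\omega\le 3$ be any number above the exponent of matrix multiplication. Theorem \ref{main} shows that a randomized algorithm finds $G_\tau$ and $R_\tau$ to within $\varepsilon$ in a total of
\begin{equation}\label{bound}
\tO\bigl(Nm^2+N^{3-\omega}m^2r^{\omega-2}\bigr)
\end{equation}
operations. With classical multiplication this is $\tO((N+r)m^2)$. For $r=m$ it is smaller than the cost $Nm^\omega$ of \emph{one step} of the methods above by a factor $\min(N,m)^{\omega-2}$, up to logarithms. We know of no earlier method that attains such a bound with polylogarithmic dependence on $1/\tau$ and $1/\varepsilon$. The number $\tau$ is an entrywise relative backward error, and Corollary \ref{cor} draws the consequences for $G$ itself.

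We count operations in exact arithmetic. Comparisons, elementary functions and random draws have unit cost. ``With high probability'' means with failure probability at most $K^{-c}$, for any prescribed constant $c$. Each randomized subroutine is called $K^{O(1)}$ times, so a union bound covers all the calls.

The main difficulty is that the derivative has $N$ matrix coefficients, and forming them already takes $N$ matrix products. Lemma \ref{frozen} constructs instead, in $\tO(Nm^2)$ operations, a sparse matrix polynomial that approximates the symbol of the derivative on the whole unit disc. In the spirit of Shamanskii's method, it is then frozen and reused for several corrections.

Our tools adapt ideas from graph Laplacian solvers. These are degree-preserving sampling \cite{C17}, sparse substitutes for products \cite{RV,KLPSS}, approximation on the unit circle \cite{AKM}, and sparsified elimination for Hermitian \cite{KLPSS} and real nonsymmetric \cite{C18,PSong} matrices. Polynomials with scalar coefficients in one reversible transition matrix were sparsified in \cite{Cheng}. Our coefficients do not commute and our linear systems are complex and non-Hermitian, so we prove the versions that we need.

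Section 2 describes the iteration. Section 3 constructs the sparse derivative, and Section 4 solves the resulting linear systems. The convergence analysis and the main theorem are in Section 5. Section 6 gives lower bounds, and Section 7 concludes.

\section{Newton Iteration with a Frozen Derivative}

Until Theorem \ref{main} we absorb the factor $1-\tau$ into the blocks. Thus
\begin{equation}\label{kill}
A(1)e\le(1-\tau)e,
\end{equation}
and we write $G$ for $G_\tau$. Define
\[
\cG(X)=\sum_{v=0}^NA_vX^v-X,\qquad S_v=\sum_{j=v}^NA_jX^{j-v},\qquad J_X(Y)=\sum_{v=1}^NS_vYX^{v-1}.
\]
The Fr\'echet derivative is $\cG'_X=J_X-I$, and the Newton map is $\cN(X)=X+(I-J_X)^{-1}\cG(X)$. The \emph{symbol} of the derivative is
\[
B_X(z)=I-\sum_{v=1}^NS_vz^{v-1}=I-\sum_{v=1}^NA_v\sum_{u=0}^{v-1}z^{v-1-u}X^u .
\]
Summing the geometric series gives
\begin{equation}\label{WH}
B_X(z)(zI-X)=zI-A(z)+\cG(X).
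\end{equation}

The general and low-rank cases are treated together. If $r=m$, take $\Gamma=I$. Otherwise orthonormalize the rows of $\Gamma$, in $O(mr^{\omega-1})$ operations. Then $A_0$ lies in the space $\cX=\{X: X=X\Gamma^T\Gamma\}$, which is closed under multiplication from the left by any matrix.

Suppose that $X\in\cX$ and $\Gamma X\Gamma^T=V\Lambda V^{-1}$, where $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$ has distinct entries. With $P=X\Gamma^TV$ and $Q=V^{-1}\Gamma$ we have $X=PQ$ and $QP=\Lambda$. Hence
\begin{equation}\label{res}
\cG(X)=FQ,\qquad F=A_0\Gamma^TV-P+\sum_{v=1}^NA_vP\Lambda^{v-1}.
\end{equation}
Since $QX=\Lambda Q$, the Newton equation splits by columns, as in the Schur method of \cite{PTV}. Namely, $\cN(X)=X+YQ$, where the columns of $Y$ and $F$ satisfy
\begin{equation}\label{cols}
B_X(\lambda_j)y_j=f_j,\qquad j=1,\dots,r.
\end{equation}

Let $\mathsf P$ be the cost of multiplying an $m\times m$ by an $m\times\lceil r/N\rceil$ polynomial matrix, both of degree at most $N$, and put
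\begin{equation}\label{cost}
\mathsf C=Nm^2+m^2r^{\omega-2}+\mathsf P .
\end{equation}
The fast Fourier transform gives $\mathsf P=\tO(Nm^2\lceil r/N\rceil^{\omega-2})$, so $\mathsf C$ is bounded by \eqref{bound}.

\begin{lemma}\label{apply}
Given $X$, $V$ and $\Lambda$ as above, each of the following can be computed in $\tO(\mathsf C)$ operations:
\begin{itemize}
\item[(a)] the matrices $F$ and $\cG(X)$;
\item[(b)] all the vectors $B_X(\mu_j)y_j$, $1\le j\le r$, for given vectors $y_j$ and distinct numbers $\mu_j\notin\{0,\lambda_1,\dots,\lambda_r\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $M(z)$ be an $m\times m$ polynomial matrix of degree at most $N$, let $z_1,\dots,z_r$ be distinct, and let $u_1,\dots,u_r$ be vectors. Divide the indices into $\lceil r/N\rceil$ groups of size at most $N$. For each group, interpolate a vector polynomial $u(z)$ of degree less than $N$ with $u(z_j)=u_j$. Multiply $M(z)$ by the matrix with these columns, and evaluate each column at the points of its group. Fast interpolation and evaluation \cite[Ch.~10]{GG} give all the $M(z_j)u_j$ in $\mathsf P+\tO(m(r+N))$ operations.

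Part (a) now follows from \eqref{res}, with $M(z)=\sum_{v\ge1}A_vz^{v-1}$. For (b), the vectors
\[
u_j=(\mu_jI-X)^{-1}y_j=\mu_j^{-1}\bigl(y_j+P(\mu_jI-\Lambda)^{-1}Qy_j\bigr)
\]
are obtained together by two matrix products and entrywise scalings. By \eqref{WH}, $B_X(\mu_j)y_j=\mu_ju_j-A(\mu_j)u_j+\cG(X)u_j$.
\end{proof}

Starting from $X=0$, each outer step of the iteration does the following.
\begin{enumerate}
\item Perturb $X$ slightly so that it can be diagonalized, and choose points $\mu_j$ very close to the $\lambda_j$.
\item Construct a sparse approximation of the symbol $B_X(z)$.
\item Factor it approximately at $\mu_1,\dots,\mu_r$.
\item With these factors frozen, correct the $y_j$ repeatedly, using Lemma \ref{apply} for the residuals. Then update $X$.
\end{enumerate}
The inner corrections act on the linear equations \eqref{cols}, whereas those of \cite{Guo} act on the nonlinear equation. The parameters are fixed in Lemma \ref{step}.

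\section{Sparse Approximation of the Derivative}

\subsection{Preliminary}

In Sections 3 and 4, all dimensions, edge counts and total weights are at most $K^{O(1)}$. Tolerances $\delta\in(0,1/2]$ satisfy $\delta^{-1}=\tO(1)$.

Write $\widetilde L\approx_\delta L$ if $U=\He L$ is positive definite and
\[
|x^*(\widetilde L-L)y|\le\delta\|x\|_U\|y\|_U\quad\text{for all }x,y .
\]
This notion is from \cite{C17}. It implies $(1-\delta)U\preceq\He\widetilde L\preceq(1+\delta)U$. Consequently, $k$ successive approximations with tolerance $\delta$ give one with tolerance $(1+\delta)^k-1$.

An \emph{edge} from $i$ to $j$ has a weight $w\ge0$ and a phase $\zeta$ with $|\zeta|\le1$. Loops and parallel edges are allowed. A family of edges has a matrix $W$, where $W_{ij}$ is the sum of $w\zeta$ over the edges from $i$ to $j$. Its \emph{energy} is
\[
\cE(x)=\sum w\bigl(|x_i|^2+|x_j|^2-2\re(\zeta\bar x_ix_j)\bigr)\ \ge\ \sum w|x_i-\zeta x_j|^2 ,
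\]
with equality if all phases have modulus one. The out-weight and in-weight of a vertex are the total weights of the edges leaving and entering it.

We call $L=D-W$ \emph{dominant} if, for a constant $c$, the matrix $D=\diag(d_i)$ satisfies $K^{-c}\le d_i\le K^c$ and both weights of each vertex $i$ are at most $(1-K^{-c})d_i$. Expanding the energy then gives
\begin{equation}\label{energy}
2\|x\|_{\He L}^2\ge\cE(x)+2K^{-2c}\|x\|_2^2 .
\end{equation}

A second family, with matrix $\widetilde W$, is a \emph{$(\delta,\sigma)$-replacement} for the first if no out-weight or in-weight has increased and
\[
|x^*(\widetilde W-W)y|\le\delta\bigl(\cE(x)+\cE(y)\bigr)+\sigma\bigl(\|x\|_2^2+\|y\|_2^2\bigr)\quad\text{for all }x,y.
\]
Suppose that $K^{O(1)}$ disjoint groups of edges of a dominant $L$ are replaced in this way, with $\sigma$ a sufficiently small power of $1/K$. The result $\widetilde L$ is dominant with the same $D$ and $c$. Since energies add, \eqref{energy} shows that
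\begin{equation}\label{replace}
\widetilde L\approx_{5\delta}L .
\end{equation}

The first lemma is a form of the sampling and patching method of \cite{C17}.

\begin{lemma}\label{sample}
Let $M\ge0$ have at most $n$ rows and columns, $s$ nonzero entries, row sums $a$ and column sums $b$. With high probability, $\tO(s+n)$ operations produce $\widetilde M\ge0$ with the same row and column sums, with $\tO(n)$ nonzero entries, and with
\[
|x^*(\widetilde M-M)y|\le\delta\bigl(\var_a(x)+\var_b(y)\bigr)\quad\text{for all }x,y.
\]
If $M$ has rank one and is given by its factors, the cost is $\tO(n)$.
\end{lemma}
\begin{proof}
Discard zero rows and columns. In each row $i$, draw $k$ positions $(i,j)$ with probabilities $M_{ij}/a_i$. In each column $j$, draw $k$ positions with probabilities $M_{ij}/b_j$. Give each draw the value $a_ib_j/(k(a_i+b_j))$. The sum $M'$ of all draws has mean $M$.

Measure a matrix $E$ by $\|\diag(a)^{-1/2}E\diag(b)^{-1/2}\|_2$. In this scaling each centered draw has norm at most $1/k$. The second moments on the left add up to a diagonal matrix with entries $k^{-1}\sum_jM_{ij}/(a_i+b_j)\le1/k$, and the same bound holds on the right. The matrix Bernstein inequality \cite{Tropp} bounds the probability that $M'-M$ has norm above $t\le1$ by $2n\exp(-kt^2/3)$. Moreover, a draw adds at most $a_i/k$ to its row and at most $b_j/k$ to its column, so Chernoff's bound applies to the row and column sums. With $k=O(\delta^{-2}\log K)$ we may therefore assume that $M'-M$ has norm at most $\delta/4$, and that all these sums have relative error at most $\delta/4$.

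Divide $M'$ by $1+\delta/4$, which changes it by at most $\delta/4$ in norm. The row and column deficits are now nonnegative, are at most $\delta a/2$ and $\delta b/2$, and have equal totals. Fill them greedily with at most $2n$ nonnegative entries. By the Cauchy--Schwarz inequality this correction has norm at most $\delta/2$. Thus $|x^*(\widetilde M-M)y|\le\delta\|x\|_a\|y\|_b$. Adding constants to $x$ and $y$ does not change the left side, and the claim follows.
\end{proof}

A \emph{product family} is defined as follows. Let $\alpha$ and $\beta$ be independent random indices with laws $a$ and $b$, each taking at most $n$ values. The index $\alpha$ determines a vertex $i$ and a number $\zeta_1$ with $|\zeta_1|=1$. A vertex $j$ and a number $\zeta_2$ with $|\zeta_2|\le1$ are drawn from a law that depends only on $\beta$. Each outcome gives an edge from $i$ to $j$ with phase $\zeta_1\zeta_2$, whose weight is a fixed $t>0$ times its probability.

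\begin{lemma}\label{product}
Replace the joint law $ab^T$ of $(\alpha,\beta)$ by the sparse law that Lemma \ref{sample} produces in $\tO(n)$ operations. The result is a $(\delta,0)$-replacement for the product family.
\end{lemma}
\begin{proof}
The marginal laws are unchanged, and hence so are the vertex weights. Put $u_\alpha=\bar\zeta_1x_i$ and $v_\beta=\mathbb E[\zeta_2y_j\mid\beta]$. Under either joint law, the value of the form $x^*Wy$ is $t\,\mathbb E[\bar u_\alpha v_\beta]$. The error is thus at most $t\delta(\var_a(u)+\var_b(v))$. By independence in the original family,
\[
\cE(x)\ge t\,\mathbb E|\bar\zeta_1x_i-\zeta_2x_j|^2\ge t\operatorname{Var}(\bar\zeta_1x_i)+t\operatorname{Var}(\zeta_2x_j).
\]
So $t\var_a(u)\le\cE(x)$. Conditional expectation does not increase variance, so also $t\var_b(v)\le\cE(y)$.
\end{proof}

We also use the following result \cite[Theorem 1.2]{SW}. Given a graph with $s$ edges and $\phi\in(0,1)$, a randomized algorithm of cost $O(s\phi^{-1}\log^4s)$ partitions the vertices into sets that induce subgraphs of conductance at least $\phi$, with $O(\phi s\log^3s)$ edges between the sets.

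Choose $\phi$ so that at most half the edges lie between the sets, and repeat on those edges. Cheeger's inequality then gives the following consequence. If the edge weights of a simple graph lie within a factor two of each other, then $\tO(s)$ operations partition its edges into \emph{pieces} $H$, with each vertex in $\tO(1)$ pieces, such that
\begin{equation}\label{poinc}
\gamma\var_\nu(x)\le\sum_Hw|x_i-x_j|^2,\qquad \gamma\le1,\quad\gamma^{-1}=\tO(1).
\end{equation}
Here $\nu_i$ is the total weight of the edges of $H$ incident to $i$. The spectral gap in \eqref{poinc} can be tested to within a factor two by the power method. Repetition therefore gives high probability in our sense, even for graphs much smaller than $K$. For graphs of bounded size, single edges serve as the pieces.

\subsection{Sparsification with complex phases}

\begin{lemma}\label{sparse}
Let $\sigma=K^{-O(1)}$. With high probability, a $(\delta,\sigma)$-replacement with $\tO(n)$ edges for a family of $s$ edges on $n$ vertices can be computed in $\tO(s+n)$ operations.
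\end{lemma}
\begin{proof}
Merge the edges from $i$ to $j$ into one edge of weight $|W_{ij}|$ and phase of modulus one. This preserves $W$ and increases neither the energy nor the vertex weights. Keep the loops. Delete the other edges of weight below $\sigma/n$, which causes an error of at most $\frac\sigma2(\|x\|_2^2+\|y\|_2^2)$. Sort the remaining edges into $O(\log K)$ classes, by dyadic weight and by whether $i<j$. Partition each class into pieces satisfying \eqref{poinc}.

Fix a piece $H$, with energy $\cE_H$, and note that $\cE_H(x)\le2\|x\|_\nu^2$. Put $c_x=\|x\|_\nu/\|e\|_\nu$. Since $\bigl||x_i|-|x_j|\bigr|\le|x_i-\zeta x_j|$, we obtain
\begin{equation}\label{modulus}
\bigl\||x|-c_xe\bigr\|_\nu^2\le2\var_\nu(|x|)\le2\gamma^{-1}\cE_H(x).
\end{equation}
The first inequality is $2c_x(c_x-c')\le2(c_x^2-c'^2)$, where $c'\in[0,c_x]$ is the weighted mean of $|x|$.

\emph{Step 1: a vector of nearly least energy.} Let $\theta_1\le\theta_2\le\cdots$ be the eigenvalues of $\cE_H$ relative to $\|\cdot\|_\nu^2$. They lie in $[0,2]$ and have mean $1$. We claim that $\theta_2\ge\gamma/9$.

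To see this, scale the weights so that $\sum_i\nu_i=1$, and take orthonormal eigenvectors $g,g'$ for $\theta_1,\theta_2$. If $(a,b)$ is uniform on the unit sphere of $\mathbb C^2$, then $|a|^2$ is uniform on $[0,1]$. By unitary invariance,
\[
\mathbb E|ag_i+bg'_i|=\tfrac23\bigl(|g_i|^2+|g'_i|^2\bigr)^{1/2}.
\]
Hence some unit vector $x=ag+bg'$ has $\sum_i\nu_i|x_i|\le\frac23\sqrt2$, and so $\var_\nu(|x|)\ge1/9$. By \eqref{modulus}, $\theta_2\ge\cE_H(x)\ge\gamma/9$.

Let $\eta=K^{-O(1)}$ be a small number to be chosen below. Apply the power method with a Gaussian start to the operator with eigenvalues $1-\theta_k/2$. With high probability, after $\tO(1)$ steps the components with $\theta_k\ge\theta_1+\gamma/18$ carry at most a fraction $\eta/2$ of the squared norm. All other components have $\theta_k\le2\theta_1$. This is clear if $\theta_1\ge\gamma/18$, and otherwise only $k=1$ remains. We thus obtain $f\ne0$ with $\cE_H(f)\le(2\theta_1+\eta)\|f\|_\nu^2$.

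\emph{Step 2: a change of phases.} As in \cite{BSS}, put $u_i=f_i/|f_i|$, with $u_i=1$ if $f_i=0$. By \eqref{modulus},
\[
c_f^2\,\cE_H(u)\le2\cE_H(f)+4\|c_fu-f\|_\nu^2\le10\gamma^{-1}\cE_H(f).
\]
So $\cE_H(u)\le10\gamma^{-1}(2\theta_1+\eta)\|e\|_\nu^2$. Put $\cF(x)=\cE_H(x)+\eta\|x\|_\nu^2$, which is at least $(\theta_1+\eta)\|x\|_\nu^2$. Using $|x_i|^2\le2c_x^2+2(|x_i|-c_x)^2$, we get for all $x$
\begin{equation}\label{gauge}
\sum_Hw|u_i-\zeta u_j|^2\bigl(|x_i|^2+|x_j|^2\bigr)\le4c_x^2\,\cE_H(u)+8\bigl\||x|-c_xe\bigr\|_\nu^2\le96\gamma^{-1}\cF(x).
\end{equation}
Conjugating the matrix of $H$ by the unitary matrix $\diag(u)$, and undoing this at the end, we may assume that $u=e$. Since $|x_i-x_j|\le|x_i-\zeta x_j|+|1-\zeta||x_j|$, inequalities \eqref{poinc} and \eqref{gauge} then give
\begin{equation}\label{flat}
\var_\nu(x)\le194\gamma^{-2}\cF(x).
\end{equation}

\emph{Step 3: rounding and sampling.} Let $\delta_1=\delta\gamma^2/250$. Let $\Omega$ consist of $1$ and the points of the unit circle with arguments $\pm\pi(1+\delta_1)^{-k}$, for $k=0,1,\dots$ until the argument is below $\eta$. It has $\tO(1)$ points. An arc of length $t$ lies within $t^2/8$ of its chord. So each phase $\zeta$ is within $\delta_1|1-\zeta|^2+\eta$ of a convex combination of its two neighbours in $\Omega$.

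Split each edge according to this combination. The vertex weights are unchanged, and the matrix of $H$ becomes $\sum_{\xi\in\Omega}\xi M_\xi$ with $M_\xi\ge0$. By \eqref{gauge}, the error is at most
\[
48\delta_1\gamma^{-1}\bigl(\cF(x)+\cF(y)\bigr)+\eta\bigl(\|x\|_\nu^2+\|y\|_\nu^2\bigr).
\]
Now apply Lemma \ref{sample} with tolerance $\delta_1$ to each $M_\xi$. The row sums of the $M_\xi$ add up to at most $\nu$, and so do the column sums. The further error is therefore at most $\delta_1(\var_\nu(x)+\var_\nu(y))$. By \eqref{flat}, the total error on $H$ is at most
\[
\delta\bigl(\cE_H(x)+\cE_H(y)\bigr)+2\eta\bigl(\|x\|_\nu^2+\|y\|_\nu^2\bigr).
\]
Sum over the pieces, and choose $\eta$ so that $2\eta$ times the total weight at any vertex is at most $\sigma/2$. Each vertex lies in $\tO(1)$ pieces, which gives the edge count and the cost.
\end{proof}

\subsection{The frozen derivative}

Let $q=\lceil\log_2N\rceil$, and let $Z_0,\dots,Z_{q-1}$ be nonnegative $m\times m$ matrices. Put $H_{b,v}=0$ for $v\le0$. For $1\le v\le N$ define
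\begin{equation}\label{rec}
H_{q,v}(z)=z^{v-1}I,\qquad H_{b,v}(z)=H_{b+1,v}(z)+Z_bH_{b+1,v-2^b}(z)\quad(0\le b<q),
\end{equation}
and put $\Phi(z)=\sum_{v=1}^NA_vH_{0,v}(z)$. If $u_0,u_1,\dots$ are the binary digits of $u$, then
\begin{equation}\label{digits}
H_{0,v}(z)=\sum_{u=0}^{v-1}z^{v-1-u}Z_0^{u_0}Z_1^{u_1}\cdots Z_{q-1}^{u_{q-1}}.
\end{equation}
In particular, $I-\Phi=B_X$ when $Z_b=X^{2^b}$ for all $b$.

Let $\pi$ and $h$ be positive vectors. We regard a monomial $wz^n$ in entry $(i,j)$ of $\diag(\pi)\Phi(z)\diag(h)$ as an edge of weight $w$ and phase $z^n$. The vertex weights do not depend on $z$.

\begin{lemma}\label{frozen}
Suppose that $L(z)=\diag(\pi)(I-\Phi(z))\diag(h)$ is dominant with $D=\diag(\pi_ih_i)$. Given the $A_v$, the $Z_b$, $\pi$ and $h$, we can compute in $\tO(Nm^2)$ operations a matrix polynomial $\widetilde L(z)$ with $\tO(Nm)$ monomials such that, with high probability,
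\[
\widetilde L(z)\text{ is dominant and }\widetilde L(z)\approx_{1/10}L(z)\quad\text{for all }|z|\le1 .
\]
\end{lemma}
\begin{proof}
Put $\delta=1/(60(q+1))$. The matrices $H_{b,v}$ are never formed. We compute only the vectors $g_{b,v}=H_{b,v}(1)h\ge h$, which takes $O(qNm^2)$ operations by \eqref{rec}.

At stage $b=0,\dots,q$ we hold explicit nonnegative matrices $T_1,\dots,T_N$, which represent the polynomial $\Phi_b=\sum_vT_vH_{b,v}$. At the start $T_v=A_v$, so $\Phi_0=\Phi$. Put $L_b=\diag(\pi)(I-\Phi_b)\diag(h)$. With $T_v=0$ for $v>N$, the recurrence gives
\[
\Phi_b=\sum_{v=1}^N\bigl(T_v+T_{v+2^b}Z_b\bigr)H_{b+1,v}.
\]
To pass to stage $b+1$ we need a cheap substitute for each product $T_{v+2^b}Z_b$.

This product is a sum of $m$ terms $st^T$, where $s$ is a column of $T_{v+2^b}$ and $t^T$ is the corresponding row of $Z_b$. Fix a nonzero term and put $g=g_{b+1,v}$. Define probability vectors $a,a'$ and a mass $\chi$ by
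\[
a_i=\frac{\pi_is_i}{\pi^Ts},\qquad a'_l=\frac{t_lg_l}{t^Tg},\qquad\chi=(\pi^Ts)(t^Tg).
\]
The contribution of this term to $\diag(\pi)\Phi_b(z)\diag(h)$ is
\[
\chi\,a\,a'^T\,\bigl[\diag(g)^{-1}H_{b+1,v}(z)\diag(h)\bigr].
\]
The polynomial in brackets has nonnegative coefficients and is stochastic at $z=1$. Its row $l$ is therefore the law of a pair $(j,n)$, consisting of a vertex and an exponent. So for every $|z|\le1$ the contribution is a product family, with $\alpha=i$, $\beta=l$, $\zeta_1=1$ and $\zeta_2=z^n$.

Let $\widetilde M$ be the sparse substitute for $aa'^T$ from Lemma \ref{sample}, and use
\[
\chi\diag(\pi)^{-1}\widetilde M\diag(g)^{-1}
\]
in place of $st^T$. Adding these $m$ matrices to $T_v$ gives the new $T_v$. Each term costs $\tO(m)$ operations, so the stage costs $\tO(Nm^2)$. By Lemma \ref{product} and \eqref{replace}, $L_{b+1}(z)$ is dominant and $L_{b+1}(z)\approx_{5\delta}L_b(z)$. The conclusion of Lemma \ref{sample} holds for all vectors and does not involve $z$, so this is true for all $|z|\le1$ at once.

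After $q$ stages, $L_q(z)=D-\sum_vW_vz^{v-1}$ with explicit matrices $W_v\ge0$. Regard $W_v$ as a family of edges of phase $1$ from one copy of the vertex set to a second copy. Lemma \ref{sparse} gives a replacement $\widetilde W_v$ with $\tO(m)$ edges in $\tO(m^2)$ operations. These edges also run from the first copy to the second, because no vertex weight increases.

Test the replacement on the vectors $(x,z^{v-1}x)$ and $(y,z^{v-1}y)$. The error is $|z^{v-1}x^*(\widetilde W_v-W_v)y|$. The energy of the first vector is $\sum_{i,j}(W_v)_{ij}|x_i-z^{v-1}x_j|^2$, which is at most the energy of $x$ for the edges of $W_vz^{v-1}$. Thus $\widetilde W_vz^{v-1}$ is a $(\delta,2\sigma)$-replacement for those edges, for all $|z|\le1$.

Put $\widetilde L(z)=D-\sum_v\widetilde W_vz^{v-1}$. By \eqref{replace}, the total tolerance is at most $(1+5\delta)^{q+1}-1\le1/10$.
\end{proof}

\section{The Frozen Linear Systems}

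Let $\Sc(L,C)$ be the Schur complement of $L$ on an index set $C$. In this section $F$ denotes the set of eliminated indices.

\begin{lemma}\label{schur}
If $\widetilde L\approx_\delta L$ with $\delta\le1/2$, then $\Sc(\widetilde L,C)\approx_{2\delta}\Sc(L,C)$.
\end{lemma}
\begin{proof}
Put $U=\He L$, $U_C=\He\Sc(L,C)$ and $E=\widetilde L-L$. Given vectors $x,y$ on $C$, extend $x$ to $x'$, and $y$ to $y'$ and $\tilde y$, so that $L^*x'$, $Ly'$ and $\widetilde L\tilde y$ vanish on $F$. Then $\|x'\|_U^2=x^*U_Cx$ and $\|y'\|_U^2=y^*U_Cy$, so $U_C$ is positive definite. Also
\[
x^*\bigl(\Sc(\widetilde L,C)-\Sc(L,C)\bigr)y=x'^*E\tilde y .
\]
The vector $v=\tilde y-y'$ is supported on $F$, so $v^*Lv=v^*L\tilde y=-v^*E\tilde y$. Hence $\|v\|_U\le\delta\|\tilde y\|_U$, and so $\|\tilde y\|_U\le2\|y'\|_U$. The claim follows.
\end{proof}

The next proof follows the elimination scheme of \cite{KLPSS,C18,PSong}, with Lemmas \ref{product} and \ref{sparse} as its sparsifiers.

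\begin{lemma}\label{solve}
Let $L$ be dominant, with $n$ vertices and $s$ edges, and let $p=\tO(1)$. With high probability, $\tO(s+n)$ operations give a vector $x$ with $\|x-L^{-1}b\|_2\le2^{-p}\|b\|_2$.
\end{lemma}
\begin{proof}
\emph{Step 1: choice of $F$.} Select each vertex independently with probability $1/4$. Keep a selected vertex if at most half of its out-weight, loops excluded, goes to selected vertices. By Markov's inequality each vertex is kept with probability at least $1/8$. So with high probability, $O(\log K)$ trials give a kept set $F$ with $|F|\ge n/16$. Since $|L_{ii}|$ exceeds the out-weight of $i$ without loops, the Jacobi iteration for $L_{FF}$ contracts by a factor $1/2$. Let $C$ be the complement of $F$.

\emph{Step 2: a sparse Schur complement.} Define $L'=D'-W'$ by
\[
D'=\begin{bmatrix}\frac12D_F&0\\0&D_C\end{bmatrix},\qquad
W'=\frac12\begin{bmatrix}W_{FF}\\W_{CF}\end{bmatrix}D_F^{-1}\begin{bmatrix}W_{FF}&W_{FC}\end{bmatrix}
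+\begin{bmatrix}0&\frac12W_{FC}\\\frac12W_{CF}&W_{CC}\end{bmatrix}.
\]
We have $\Sc(L',C)=\Sc(L,C)$. This follows from the identity of \cite{PSp},
\[
2(I-M)^{-1}=I+(I+M)(I-M^2)^{-1}(I+M),\qquad M=D_F^{-1}W_{FF}.
\]
The first term of $W'$ has one edge for each path of two edges with middle vertex in $F$. The weights of vertices in $F$ are at least halved, and those of vertices in $C$ do not grow. So the bound $1-K^{-c}$ on the ratios of the vertex weights to the diagonal is preserved. Let $\vartheta$ be the largest ratio of the out-weight of a vertex within the block $FF$ to its diagonal entry $d_i$. For $L'$ this ratio is at most $\vartheta^2$.

In each of the four blocks, the paths with a given middle vertex form a product family. Apply Lemma \ref{product} to these families, and then Lemma \ref{sparse} to each block separately. This costs $\tO(s+n)$ operations, leaves $\tO(n)$ edges, and increases no vertex weight in any block.

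Repeat the whole procedure $t=O(\log K)$ times. The diagonal shrinks by at most $2^t=K^{O(1)}$, so all the matrices are dominant, while $\vartheta\le\exp(-2^tK^{-c})$. For suitable $t$, deleting the edges of the block $FF$ is therefore an approximation with tolerance $\delta$. The Schur complement is now $D_C-W_{CC}-W_{CF}D_F^{-1}W_{FC}$, and we apply the two lemmas to it once more.

By \eqref{replace} and Lemma \ref{schur}, the result approximates $\Sc(L,C)$ with tolerance $O(\delta\log K)$ when $\delta\log K$ is small. It has $\tO(|C|)$ edges. It is dominant with the original diagonal $D_C$ and the original constant $c$.

\emph{Step 3: the factorization.} Repeat Steps 1 and 2 until no vertex remains, which takes at most $\ell=O(\log K)$ rounds. We obtain index sets $C_0\supset C_1\supset\cdots$ and dominant matrices $L_k$ on $C_k$, with $L_0=L$. We choose the tolerances so that
\[
L_k\approx_{\delta_0}\Sc(L_{k-1},C_k),\qquad\delta_0=1/(100\ell).
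\]
Extend $E_k=L_k-\Sc(L_{k-1},C_k)$ by zeros, and put $\widehat L=L+\sum_{k\geq1}E_k$. Eliminating the indices outside $C_k$ from $\widehat L$ leaves $L_k+\sum_{j>k}E_j$. So the block triangular factorization of $\widehat L$ uses only the rows and columns $C_k\setminus C_{k+1}$ of the matrices $L_k$.

We apply $\widehat L^{-1}$ by forward and back substitution, using the Jacobi iteration on the diagonal blocks. Each round amplifies errors by at most $K^{O(1)}$. Hence $O(\log^2K)$ Jacobi steps per block give any accuracy $K^{-O(1)}$, at a total cost of $\tO(s+n)$.

\emph{Step 4: convergence.} Put $U_k=\He\Sc(L,C_k)$, and write $\|x\|_{(k)}$ for the $U_k$-norm of the restriction of $x$ to $C_k$. By Lemma \ref{schur}, $\Sc(L_j,C_k)\approx_{2\delta_0}\Sc(L_{j-1},C_k)$ for $j\le k$. Hence $\He\Sc(L_{k-1},C_k)\preceq2U_k$, and
\begin{equation}\label{Ek}
|x^*E_ky|\le2\delta_0\|x\|_{(k)}\|y\|_{(k)} .
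\end{equation}
We claim that if $a$ is supported on $C_j$ and $a'$ on $C_k$, then
\begin{equation}\label{cross}
|a^*L^{-1}a'|\le\|a\|_{U_j^{-1}}\|a'\|_{U_k^{-1}} .
\end{equation}
Passing to $L^*$ if necessary, assume $j\le k$, and put $x=L^{-1}a'$. For both $i=j$ and $i=k$ we have $\Sc(L,C_i)x_{C_i}=a'_{C_i}$. Therefore
\[
\|x\|_{(j)}^2=\re(x^*a')=\|x\|_{(k)}^2\le\|x\|_{(k)}\|a'\|_{U_k^{-1}},
\]
which proves \eqref{cross}.

By \eqref{Ek} and \eqref{cross}, the operator $L^{-1}(\widehat L-L)$ has norm at most $2\ell\delta_0=1/50$ with respect to the norm $\max_k\|x\|_{(k)}$. This norm is within a factor $K^{O(1)}$ of $\|x\|_2$. So the iteration $x\leftarrow x+\widehat L^{-1}(b-Lx)$, with $\widehat L^{-1}$ applied as in Step 3, at least halves the error in it. Thus $O(p+\log K)$ iterations suffice.
\end{proof}

The left scaling of the derivative will be the same at every outer step. We find it by continuation, as in \cite{C16}.

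\begin{lemma}\label{pi}
Under \eqref{kill}, with high probability $\tO(Nm^2)$ operations give a vector $\pi$ with
\[
\pi^T(I-A(1))\ge\tfrac12e^T,\qquad\tfrac12\le\pi_i\le\tfrac{3m}{2\tau}.
\]
\end{lemma}
\begin{proof}
For $1\le t\le2$ put $M_t=tI-A(1)$. Then $M_t^{-1}\ge t^{-1}I$ and $\|M_t^{-1}\|\le1/(t-1+\tau)$. Say that a real vector $\pi$ \emph{fits} $t$ if the row vector $e^T-\pi^TM_t$ has norm at most $1/2$. In that case $1/(2t)\le\pi_i\le3m/(2\tau)$, and $\diag(\pi)M_t$ and its transpose are dominant. So Lemma \ref{solve} applies $M_t^{-1}$ to a row vector in $\tO(m^2)$ operations.

The Neumann series gives a vector that fits $t=2$. Given one that fits $t$, let $t'=\max\{1,\,t-(t-1+\tau)/2\}$. The iteration $x^T\leftarrow x^T+(e^T-x^TM_{t'})M_t^{-1}$ multiplies the residual by $(t-t')M_t^{-1}$, which has norm at most $1/2$. With sufficiently accurate solves, and taking real parts, $O(\log K)$ iterations give a vector that fits $t'$. After $O(\log(1/\tau))$ stages we reach $t=1$.
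\end{proof}

\section{Convergence Analysis}

\subsection{Preliminary}

We use the following result \cite[Theorem 1.6]{BGKS}. Given an $n\times n$ matrix $C$ with $\|C\|_2\le1$ and $\eta>0$, a randomized algorithm of cost $O(n^\omega\log^2(n/\eta))$ finds an invertible $V$ and a diagonal $\Lambda$ with
\begin{equation}\label{eig}
\|C-V\Lambda V^{-1}\|_2\le\eta,\qquad\|V\|_2\|V^{-1}\|_2\le32n^{2.5}/\eta .
\end{equation}
Its success probability is at least $1/2$ once $n$ exceeds an absolute constant. We may assume that $r$ exceeds this constant, by bordering the blocks with boundedly many zero rows and columns and bordering $\Gamma$ with an identity matrix. Both inequalities can be tested up to a factor $n$ with Frobenius norms. So repetition gives \eqref{eig}, up to that factor, with high probability.

\subsection{Monotone convergence}

The matrix $G$ is the limit of the iteration $X\leftarrow X+\cG(X)$ started at zero. Hence $G\in\cX$, and $Ge\le(1-\tau)e$ by \eqref{kill}. Call $X\in\cX$ \emph{admissible} if $0\le X\le G$ and $\cG(X)\ge0$. Both $0$ and $G$ are admissible. The monotonicity in the next lemma is known \cite{Lat,Guo}, and the halving argument is that of \cite{EKL}.

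\begin{lemma}\label{newton}
Let $X$ be admissible, let $h=e-Xe$, and let $\pi$ be as in Lemma \ref{pi}. Then
\begin{itemize}
\item[(a)] $\tau e\le h\le e$, $\ B_X(1)h\ge\tau e$ and $\pi^TB_X(1)\ge\frac12e^T$;
\item[(b)] $(I-J_X)^{-1}$ exists, preserves nonnegativity, and has norm at most $1/\tau$;
\item[(c)] $\cN$ is Lipschitz with constant $8N^2/\tau^2$ on the complex ball of radius $\tau/(2N^2)$ about $X$;
\item[(d)] the iterates $X_0=0$, $X_{k+1}=\cN(X_k)$ are admissible, and $\|G-X_k\|\le2^{-k}/\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{WH}, $B_X(1)(I-X)=I-A(1)+\cG(X)$. Multiplying on the right by $e$ gives $B_X(1)h\ge\tau e$. Multiplying on the left by $\pi^T$ and on the right by $(I-X)^{-1}\ge I$ gives the last inequality in (a).

It follows that $B_X(1)$ is a nonsingular $M$-matrix with $\|B_X(1)^{-1}\|\le1/\tau$. Since $|J_X(Y)|e\le(I-B_X(1))|Y|e$, the Neumann series gives (b).

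On the ball in (c), all matrices have norm at most $1$, so $\|\cG\|\le2$ and $\|\cG''\|\le N^2$ there. By (b), $\|(\cG')^{-1}\|\le2/\tau$ on the ball. The derivative of $\cN$ is $(\cG')^{-1}\cG''(\,\cdot\,,(\cG')^{-1}\cG)$, which gives (c).

For (d), part (b) shows that $\cN(X)\in\cX$ and $\cN(X)\ge X$. The Taylor terms of $\cG$ of order two and higher are nonnegative in nonnegative directions, so $\cG(\cN(X))\ge0$. With $E=G-X$ we have
\[
(I-J_X)(G-\cN(X))=\int_0^1(J_{X+tE}-J_X)(E)\,dt .
\]
The integrand is a polynomial in $t$ with nonnegative coefficients and no constant term. So the integral lies between $0$ and $\frac12(J_G-J_X)(E)$. In particular $\cN(X)\le G$, and $\cN(X)$ is admissible.

Put $Z=(I-J_G)^{-1}(G)$. Then $Z\ge G$, $J_G(Z)\le Z$ and $\|Z\|\le1/\tau$. If $E\le cZ$, the integral is at most $\frac c2(I-J_X)(Z)$, and so $G-\cN(X)\le\frac c2Z$. By induction, $G-X_k\le2^{-k}Z$.
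\end{proof}

\subsection{The total cost}

\begin{lemma}\label{step}
There are absolute constants $c_0,c_1\ge1$ with the following property. Let $\eta\le K^{-c_0}$ with $\log(1/\eta)=\tO(1)$. Suppose we are given $\pi$ and a real $X\in\cX$ with $\|X-X_*\|\le\eta$ for some admissible $X_*$. With high probability, $\tO(\mathsf C)$ operations give a real $X^+\in\cX$ with $\|X^+-\cN(X_*)\|\le K^{c_1}\eta$.
\end{lemma}
\begin{proof}
The exponents in the bounds $K^{O(1)}$ below do not depend on $\eta$, and $c_0$ is taken large compared with them.

\emph{Diagonalization.} Apply \eqref{eig} to $C=\Gamma X\Gamma^T$, after scaling it by $m^{-1/2}$, and normalize $V$ to have Frobenius norm $1$. Move each $\lambda_j$ at random by at most $\eta^2$, so that they are distinct. The matrix
\[
X'=X+\Gamma^T(V\Lambda V^{-1}-C)\Gamma
\]
lies in $\cX$, and satisfies $\Gamma X'\Gamma^T=V\Lambda V^{-1}$ and $\|X'-X_*\|\le K^{O(1)}\eta$. Form the matrices $P,Q,F$ of Section 2 for $X'$. Then $\|Q\|\le K^{O(1)}/\eta$, and $F=\cG(X')\Gamma^TV$ has norm $K^{O(1)}$.

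The $\lambda_j$ are eigenvalues of $X'$, so $|\lambda_j|\le\|X'\|\le1-\tau/2$. Choose $\mu_j$ at random within $\eta^2$ of $\lambda_j$. These points lie in the unit disc, and almost surely satisfy the hypothesis of Lemma \ref{apply}(b).

\emph{The frozen derivative.} Compute the powers $X^{2^b}$ for $b<q$. They lie in $\cX$, so each squaring costs $O(m^2r^{\omega-2})$. Let $Z_b$ be the entrywise positive part of $X^{2^b}$. Then $\|Z_b\|\le1$, and $\|Z_b-X_*^{2^b}\|\le2^b\eta$ because $X_*\ge0$. By \eqref{digits}, both $I-\Phi(z)$ and $B_{X'}(z)$ are within $K^{O(1)}\eta$ of $B_{X_*}(z)$ for $|z|\le1$.

Put $h=e-Xe$. Lemma \ref{newton}(a), applied to $X_*$, gives
\[
\tfrac\tau2e\le h\le2e,\qquad(I-\Phi(1))h\ge\tfrac\tau2e,\qquad\pi^T(I-\Phi(1))\ge\tfrac14e^T .
\]
So $L(z)=\diag(\pi)(I-\Phi(z))\diag(h)$ is dominant, and Lemma \ref{frozen} gives $\widetilde L(z)$ in $\tO(Nm^2)$ operations. By \eqref{energy}, the matrix $L'(z)=\diag(\pi)B_{X'}(z)\diag(h)$ also satisfies $L'(z)\approx_{1/10}L(z)$ on the disc. In particular, $\|B_{X'}(z)^{-1}\|\le K^{O(1)}$ there.

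\emph{The inner corrections.} For $j=1,\dots,r$, start from $x_j=0$ and iterate
\begin{equation}\label{inner}
x_j\leftarrow x_j+\widetilde L(\mu_j)^{-1}\bigl(\diag(\pi)f_j-L'(\mu_j)x_j\bigr).
\end{equation}
Let $U=\He L(\mu_j)$. Since $\He\widetilde L(\mu_j)\succeq\frac9{10}U$, we have $\|U^{1/2}\widetilde L(\mu_j)^{-1}U^{1/2}\|_2\le10/9$. So \eqref{inner} contracts the error in the $U$-norm by a factor $2/9$. The factor is at most $1/2$ when the solves are done by Lemma \ref{solve} with $p=O(\log K)$. After $\tO(1)$ sweeps, each $y_j=\diag(h)x_j$ is within $\eta^2$ of $B_{X'}(\mu_j)^{-1}f_j$.

The matrix $\widetilde L(\mu_j)$ has $\tO(Nm)$ edges. Evaluating it and solving with it, for all $j$, costs $\tO(rNm)\le\tO(Nm^2)$ operations per sweep. The residuals of a sweep cost $\tO(\mathsf C)$ by Lemma \ref{apply}.

\emph{The update.} The derivative of $B_{X'}(z)$ has norm at most $N^2$ on the disc. So $y_j$ is within $K^{O(1)}\eta^2$ of the solution of \eqref{cols} for $X'$. Hence $\|X'+YQ-\cN(X')\|\le K^{O(1)}\eta$. By Lemma \ref{newton}(c), also $\|\cN(X')-\cN(X_*)\|\le K^{O(1)}\eta$. Let $X^+$ be the real part of $X'+YQ$.
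\end{proof}

We now return to the original blocks and state the main result.

\begin{theorem}\label{main}
Suppose that
\begin{itemize}
\item[(i)] $A_0,\dots,A_N$ are nonnegative $m\times m$ matrices with $A(1)e\le e$;
\item[(ii)] $r=m$, or $A_0$ has rank $r\ge1$ and is given in the factored form $\widehat A_0\Gamma$;
\item[(iii)] $0<\tau,\varepsilon\le1/2$.
\end{itemize}
Then a randomized algorithm in exact arithmetic computes, with probability at least $1-\varepsilon$, matrices $\widetilde G$ and $\widetilde R$ with
\[
\|\widetilde G-G_\tau\|\le\varepsilon,\qquad\|\widetilde R-R_\tau\|\le\varepsilon .
\]
It uses $\tO(\mathsf C)$ operations, with $\mathsf C$ as in \eqref{cost}. This is $\tO(Nm^2+N^{3-\omega}m^2r^{\omega-2})$, and it is $\tO((N+r)m^2)$ with classical matrix multiplication.
\end{theorem}
\begin{proof}
Absorb $1-\tau$ into the blocks and compute $\pi$ by Lemma \ref{pi}. Put $k=\lceil\log_2(2/(\tau\varepsilon))\rceil$ and $\eta_i=K^{-c_0-c_1(k-i)}$ for $0\le i\le k$. Then $\log(1/\eta_i)=O(\log^2K)$. Starting from zero, apply Lemma \ref{step} with $\eta=\eta_0,\dots,\eta_{k-1}$. By induction, the $i$th computed matrix is within $\eta_i$ of the exact iterate $X_i$. By Lemma \ref{newton}(d), the last one is within $K^{-1}+2^{-k}/\tau\le\varepsilon$ of $G_\tau$.

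For $R_\tau$, put $\Pi=\diag(\pi)$ and $\bar A_v=\Pi^{-1}A_v^T\Pi$. By Lemma \ref{pi}, these nonnegative blocks satisfy \eqref{kill} with $\tau/(3m)$ in place of $\tau$. A rank factorization of $A_0$ gives one of $\bar A_0$. The matrix $G$ of the blocks $\bar A_v$ is $\Pi^{-1}R_\tau^T\Pi$. It suffices to compute it to within a fixed power of $1/K$, and this changes $\log K$ only by a constant factor.
\end{proof}

In the next statement, $\cG$, $J_G$ and $G$ refer to the original blocks. We write $T$ for the time that the M/G/1-type MC takes to descend one level.

\begin{corollary}\label{cor}
Under (i) and (ii), each of the following can be computed with probability at least $1-\varepsilon$, in $\mathsf C\cdot\log^{O(1)}(2mN\kappa/\varepsilon)$ operations.
\begin{itemize}
\item[(a)] A matrix $X$ with $\|\cG(X)\|\le\varepsilon$. Here $\kappa=1$ for every chain.
\item[(b)] A matrix $X$ with $\|X-G\|\le\varepsilon$, if $I-J_G$ is a nonsingular $M$-matrix and a bound $\kappa\ge\|(I-J_G)^{-1}\|$ is given.
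\item[(c)] A matrix $X$ with $\|X-G\|\le\varepsilon$, if a number $\kappa\ge1$ is given such that $\Pr(\kappa<T<\infty)\le\varepsilon/3$ for every initial phase.
\end{itemize}
\end{corollary}
\begin{proof}
(a) We have $\cG(G_\tau)=\tau\sum_vA_vG_\tau^v$, which has norm at most $\tau$. Also $\|G_\tau\|\le1-\tau$, and $\cG$ has Lipschitz constant $N+1$ on the unit ball. Apply the theorem with $\tau=\varepsilon/2$ and accuracy $\varepsilon/(2N+2)$.

(b) The matrix $E=G-G_\tau\ge0$ satisfies $E\le J_G(E)+\tau G$. So $\|E\|\le\tau\kappa$. Take $\tau=\varepsilon/(2\kappa)$ and accuracy $\varepsilon/2$.

(c) The matrix $G_\tau$ is the generating function of $T$ evaluated at $1-\tau$ \cite{Neuts}. So the row sums of $G-G_\tau$ are $\mathbb E[1-(1-\tau)^T;\,T<\infty]\le\tau\kappa+\varepsilon/3$. Take $\tau=\varepsilon/(3\kappa)$ and accuracy $\varepsilon/3$.
\end{proof}

The $M$-matrix condition in (b) is the one used for $\rho\ne1$ in \cite{Lat,Guo}. Parts (a) and (c) also apply to null recurrent chains.

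\section{Lower Bounds}

The three terms of \eqref{cost} are the size of the input, the cost of a constant matrix product, and the cost of a polynomial matrix product. Each corresponds to a task that is contained in the computation of $G_\tau$.

\begin{theorem}\label{lower}
Consider the inputs allowed in Theorem \ref{main}.
\begin{itemize}
\item[(a)] Let $m\ge2$ and $\tau\le1/(2N+2)$. Any algorithm that finds $G_\tau$ to within $1/5$ with probability at least $2/3$ reads $\Omega(Nm^2)$ entries on some input with $r=1$.
\item[(b)] Let $P(z)$ and $Q(z)$ be $n\times n$ and $n\times k$ polynomial matrices of degree less than $N$, with nonnegative coefficients and with $P(1)e\le e$, $Q(1)e\le e$. There is an input with $m=2n+2Nk$ and $r=2Nk$, whose entries are $0$, $1$ or coefficients of $P$ and $Q$, such that a submatrix of $G_\tau$ lists the coefficients of $PQ$ to within $(N+1)\tau$.
\end{itemize}
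\end{theorem}
\begin{proof}
(a) Divide the phases into two sets $I_1,I_2$ of nearly equal size. Let $A_0$ send every phase of $I_2$ to one fixed phase of $I_2$. Let all other entries be zero, except possibly for a single entry $1$ in one of the submatrices $A_v(I_1,I_2)$, $1\le v\le N$. Without this entry, the rows $I_1$ of $G_\tau$ vanish. With it, one of them has sum $(1-\tau)^{v+1}\ge1/2$. So the algorithm detects one marked position among $N|I_1||I_2|$, which takes $\Omega(Nm^2)$ queries.

(b) Take sets of phases $I_1,I_2,I_3$ of sizes $n,n,2Nk$. Let $\Sigma$ be the permutation matrix that shifts $2N$ column blocks of width $k$ cyclically to the right. Put $\widehat Q=[\,Q_0\ \cdots\ Q_{N-1}\ 0\ \cdots\ 0\,]$, and let the only nonzero submatrices be
\[
A_0(I_3,I_3)=\Sigma,\qquad A_0(I_2,I_3)=\widehat Q,\qquad A_{v+1}(I_1,I_2)=P_v\quad(0\le v<N).
\]
Then $G(I_3,I_3)=\Sigma$, $G(I_2,I_3)=\widehat Q$ and $G(I_1,I_3)=\sum_vP_v\widehat Q\Sigma^v$. The last matrix lists the coefficients of $PQ$. Whenever $T$ is finite it is at most $N+1$, so $\|G-G_\tau\|\le(N+1)\tau$.
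\end{proof}

General complex factors reduce to (b) by scaling and splitting into nonnegative parts, and the case $N=1$ gives constant matrix products. Thus Theorem \ref{main} is optimal up to logarithmic factors when $r=O(N)$. For larger $r$, an algorithm that is faster by a polynomial factor would give a correspondingly faster way to approximate one of the two products in \eqref{cost}.

\section{Conclusions}

The Fr\'echet derivative of the discounted M/G/1-type equation can be approximated and factored in time nearly linear in the input size. The whole Newton iteration then costs $\tO(Nm^2+m^3)$ operations, or $\tO((N+r)m^2)$ for downward transitions of rank $r$. The same bounds hold for GI/M/1-type MCs. The discount, the accuracy and the conditioning enter only through their logarithms.

These are operation counts in exact arithmetic. We have not analysed rounding errors, minimized the logarithmic factors, or tested the algorithm numerically.

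\end{document}
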